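# An Augmented Lagrangian Method for Rank-Constrained Optimization: Matching the Rank-$r$ Optimum at Rank $O(\kappa r+\sqrt d)$ under Restricted Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a smooth function over positive semidefinite matrices of rank at most $r$, subject to $d$ side constraints. We assume that the problem is feasible, that the equations are affine, and that the objective and every nonaffine inequality are strongly convex on low-rank matrices, with condition number at most $\kappa$. We write $X=UU^T$ with $N>(16\kappa+1)r+\sqrt{2d}+3$ columns and add a fixed quadratic penalty for an orthogonality-type constraint on the column norms. Every second-order KKT point of the resulting smooth program gives a matrix of rank at most $N$ that satisfies the side constraints and is at least as good as the global optimum of rank $r$. A standard safeguarded augmented Lagrangian method has bounded iterates and only limit points of this quality, provided that its subproblems are solved to second order with tolerance $o(\alpha^{-3})$ in the penalty parameter $\alpha$. No constraint qualification or genericity is needed. The plain factorization is known to require order $\kappa^2r$ columns even for $d=0$. We show that, in the worst case, order $\kappa r+\sqrt d$ is necessary for every smooth penalty that is bounded below and independent of the objective.

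## 1 Introduction

Bounds on the number of nonzero entries of a vector, or on the rank of a matrix, arise in portfolio selection, regression, covariance estimation and matrix recovery. They make otherwise convex problems hard. When side constraints are present, it is difficult even to find a feasible point.

An attractive approach is to rewrite such a problem as a smooth *nonlinear program* (NLP) and pass it to a general-purpose solver. For cardinality constraints, Burdakov, Kanzow and Schwartz [9] use the orthogonality-type constraint $x\circ y=0$ for this purpose. Kanzow, Raharja and Schwartz [17] showed that a safeguarded *augmented Lagrangian method* (ALM) can be applied to that reformulation without modification: a feasible limit point satisfying a tailored *constraint qualification* (CQ) is stationary in a tailored sense. Later work gives sequential and second-order conditions [18, 22], stronger stationarity for special subproblem solvers [6], and methods that also cover rank constraints [15].

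These are stationarity results. They do not say how the computed value compares with the global optimum. For example, the stationarity condition of [17] holds at the origin whenever the origin is feasible. We therefore ask whether a smooth reformulation can make a standard ALM deliver feasibility and a global bound on the objective.

We answer this question for rank constraints under restricted strong convexity, allowing the rank to grow from $r$ to $N$. We use the factorization $X=UU^T$ of Burer and Monteiro [10] and impose the orthogonality-type constraint on the squared column norms of $U$. Since the columns can be rotated without changing $X$, the auxiliary vector $y$ can be fixed in advance. The constraint is then replaced by its quadratic penalty with a fixed weight. Without side constraints, the simplest form of the resulting problem is

$$\min_{U_0\in\mathbb R^{n\times r},\ U_1\in\mathbb R^{n\times q}}\ f(U_0U_0^T+U_1U_1^T)+\frac{L}{2q}\|U_1\|^4. \tag{1.1}$$

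Suppose that the curvature of $f$ on matrices of rank at most $2(r+q)$ lies between $L/\kappa$ and $L$, and that $q\ge4\kappa r$. Then every second-order stationary point of (1.1) is at least as good as every positive semidefinite matrix of rank at most $r$. Our main results extend this to $d$ side constraints that are affine or are inequalities with the same conditioning. The extra columns then receive distinct weights, and any width

$$N>(16\kappa+1)r+\sqrt{2d}+3$$

suffices.

The closest earlier results concern $d=0$ and are quadratic in $\kappa$. Ha, Liu and Barber [13] show, for rectangular matrices, that second-order stationary points of the plain factorization match the rank-$r$ optimum if $N>\kappa^2r$, and that this can fail for smaller widths. If the minimizer over the whole semidefinite cone has rank $r$, Zhang [24, 25] obtains the threshold $N>(\kappa-1)^2r/4$. McRae [21] treats nuclear norm regularization for small restricted isometry constants. With side constraints, the theory of Boumal, Voroninski and Bandeira [7] needs about $\sqrt{2d}$ columns, but concerns generic linear objectives and regular affine equations.

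Linear dependence on $\kappa$ is known for specially designed algorithms without side constraints. Liu and Barber [20] reach the factor $2\kappa-1$ with thresholding operators. Axiotis and Sviridenko [2] use adaptive regularization, with an additional logarithmic term in the matrix case. For sparse vectors, support-preserving side constraints are treated in [11], with overhead of order $\kappa^2$ and a multiplicative loss in the objective. Under a version of the small-set expansion hypothesis, no polynomial-time method for sparse least squares achieves a fixed sublinear power of $\kappa$ [19].

Several ingredients of our proof are borrowed. The insight that shrinkage turns $\kappa^2$ into $\kappa$ comes from [2, 20]. The use of a vanishing column to obtain a semidefinite optimality condition comes from [10, 16]. Unequal weights that sort eigenvectors go back to Brockett [8] and appear in factorized models in [3, 14]. Our dimension count follows the pattern of Barvinok [4] and Pataki [23]. The new step is to show that the square of a weighted sum of column norms does two things at once: it produces the right amount of shrinkage, and it forces a column to vanish despite the curvature of the data and the side constraints.

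Section 2 introduces the reformulation and Section 3 states the algorithm. The main results are proved in Section 4. Section 5 gives lower bounds on the width and transfers the results to rectangular matrices and to a class of cardinality-constrained problems. Section 6 discusses their limits.

**Notation:** $\mathbb S^n$ is the space of symmetric $n\times n$ matrices. Matrix spaces carry the Frobenius inner product and norm. We write $e_i$ for the unit vectors, $\circ$ for the componentwise product and $a_+$ for the componentwise positive part. The map $\operatorname{diag}$ extracts the diagonal of a matrix, and $\operatorname{Diag}$ builds a diagonal matrix. The letters $c,C$ denote positive constants that may change from line to line and never depend on the iteration index.

## 2 Preliminaries

We study the problem

$$\min_{X\in\mathbb S^n} f(X)\quad\text{s.t.}\quad g(X)\le0,\quad h(X)=0,\quad X\succeq0,\quad \operatorname{rank}X\le r, \tag{2.1}$$

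where $r\ge1$, the functions $f,g_1,\dots,g_m$ are twice continuously differentiable, and $h:\mathbb S^n\to\mathbb R^p$ is affine. We put $g_0:=f$ and $d:=m+p$, and call $g\le0$, $h=0$ the *side constraints*. The following assumption is in force throughout Sections 2–4.

**Assumption 2.1.** Problem (2.1) is feasible. There are numbers $\kappa\ge1$, $L_0>0$, $L_1,\dots,L_m\ge0$ and an integer $N>(16\kappa+1)r+\sqrt{2d}+3$ such that

$$\frac{L_j}{\kappa}\|H\|^2\le\nabla^2g_j(X)[H,H]\le L_j\|H\|^2,\qquad j=0,\dots,m, \tag{2.2}$$

for all $X\succeq0$ and $H\in\mathbb S^n$ of rank at most $2N$.

Affine inequalities are covered by $L_j=0$. No convexity is required at matrices of higher rank. For $U\in\mathbb R^{n\times N}$ and $X=UU^T$, we have

$$f(X)\ge c\|U\|^4-C,\qquad \|\nabla g_j(X)\|\le C(1+\|U\|^2). \tag{2.3}$$

The first estimate follows from Taylor's formula at $0$ and $\|U\|^4=(\operatorname{tr}X)^2\le N\|X\|^2$. For the second, polarize (2.2) on pairs of rank-one matrices. These span $\mathbb S^n$, so the full Hessians are uniformly bounded on the segments $[0,X]$.

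Set $q:=N-r$. By Assumption 2.1, we can fix a number $K$ with

$$8\kappa r<K<\tfrac12\big(q-3-\sqrt{2d}\big),\qquad\text{and then}\qquad \gamma:=\frac1{2\kappa}-\frac{4r}{K}>0. \tag{2.4}$$

Define $y\in\mathbb R^N$ by

$$y_1=\dots=y_r:=0,\qquad y_{r+i}:=1+\frac iq\quad(i=1,\dots,q),$$

and let $Y:=\operatorname{Diag}y$. For a matrix $U$ with columns $u_1,\dots,u_N$, write

$$\xi_i:=\|u_i\|^2,\qquad T(U):=y^T\xi=\langle UY,U\rangle .$$

The orthogonality-type constraint $\xi\circ y=0$ is equivalent to $T(U)=0$. It describes exactly the matrices $UU^T$ of rank at most $r$. We penalize it in every function, in proportion to that function's curvature:

$$G_j(U):=g_j(UU^T)+\frac{L_j}{2K}T(U)^2,\qquad j=0,\dots,m.$$

Our reformulation is the smooth NLP

$$\min_{U\in\mathbb R^{n\times N}}G_0(U)\quad\text{s.t.}\quad G(U)\le0,\quad h(UU^T)=0, \tag{2.5}$$

where $G:=(G_1,\dots,G_m)$. Every feasible point of (2.1) has a factor that is feasible for (2.5) with the same objective value: take the last $q$ columns to be zero. Conversely, if $U$ is feasible for (2.5), then $UU^T$ satisfies the side constraints, has rank at most $N$, and $f(UU^T)\le G_0(U)$.

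The Lagrangian of (2.5) is

$$\mathcal L(U,\lambda,\mu):=G_0(U)+\lambda^TG(U)+\mu^Th(UU^T).$$

Its derivatives are always taken with respect to $U$. We denote by $J(U):\mathbb R^{n\times N}\to\mathbb R^d$ the derivative of the constraint map $U\mapsto(G(U),h(UU^T))$.

**Definition 2.2.** A feasible point $U$ of (2.5) is a *second-order KKT point* if there are $\lambda\in\mathbb R^m_+$ and $\mu\in\mathbb R^p$ such that

- $\nabla\mathcal L(U,\lambda,\mu)=0$ and $\lambda^TG(U)=0$,
- $\nabla^2\mathcal L(U,\lambda,\mu)[\Delta,\Delta]\ge0$ for every $\Delta$ orthogonal to the gradients of the equations and of the active inequalities.

This is the usual weak second-order condition. It holds at every local minimizer that satisfies the linear independence CQ, and at every local minimizer if $d=0$.

Given $U,\Delta\in\mathbb R^{n\times N}$ and $S\in\mathbb S^n$, we use the abbreviations

$$X:=UU^T,\qquad t:=\frac{T(U)}K,\qquad H:=U\Delta^T+\Delta U^T,\qquad\theta:=2\langle UY,\Delta\rangle,$$

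$$Q_{U,S}(\Delta):=2\langle S\Delta+t\Delta Y,\Delta\rangle+\|H\|^2+\frac{\theta^2}{K}.$$

Thus $H$ and $\theta$ are the derivatives of $UU^T$ and $T$ in the direction $\Delta$.

**Lemma 2.3.** *Let $U\in\mathbb R^{n\times N}$, $\lambda\in\mathbb R^m_+$ and $\mu\in\mathbb R^p$. Put*

$$F:=f+\lambda^Tg+\mu^Th,\qquad\Lambda:=L_0+\sum_{j=1}^m\lambda_jL_j,\qquad S:=\frac{\nabla F(X)}{\Lambda}.$$

*Then, for every $\Delta$ and every feasible point $Z$ of (2.1),*

$$\nabla\mathcal L(U,\lambda,\mu)=2\Lambda(SU+tUY),\qquad\nabla^2\mathcal L(U,\lambda,\mu)[\Delta,\Delta]\le\Lambda Q_{U,S}(\Delta), \tag{2.6}$$

$$\|J(U)\Delta\|^2\le C(1+\|U\|^4)(\|H\|^2+\theta^2), \tag{2.7}$$

$$\frac{\mathcal L(U,\lambda,\mu)-f(Z)}{\Lambda}\le\langle S,X-Z\rangle+\frac{T(U)^2}{2K}-\frac{\|X-Z\|^2}{2\kappa}. \tag{2.8}$$

*Proof.* We have $\mathcal L=F(UU^T)+\Lambda T(U)^2/(2K)$. Differentiation gives (2.6), since $\operatorname{rank}H\le2N$ and hence $\nabla^2F(X)[H,H]\le\Lambda\|H\|^2$.

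Estimate (2.7) follows from (2.3), the identity $\langle\nabla G_j(U),\Delta\rangle=\langle\nabla g_j(X),H\rangle+L_jt\theta$, and the fact that $h$ is affine.

Finally, (2.2) applies on the segment from $X$ to $Z$, so

$$f(Z)\ge F(Z)\ge F(X)-\Lambda\langle S,X-Z\rangle+\frac{\Lambda}{2\kappa}\|X-Z\|^2 .$$

This is (2.8). ∎

## 3 An Augmented Lagrangian Method

For $\alpha>0$, the Powell–Hestenes–Rockafellar augmented Lagrangian of (2.5) is

$$\mathcal L_\alpha(U,\lambda,\mu):=G_0(U)+\frac\alpha2\Big\|\Big(G(U)+\frac\lambda\alpha\Big)_+\Big\|^2+\frac\alpha2\Big\|h(UU^T)+\frac\mu\alpha\Big\|^2 .$$

**Algorithm 3.1** (Safeguarded Second-Order Augmented Lagrangian Method).

(S₀) **Parameters:** Fix nonempty bounded sets $B_\lambda\subseteq\mathbb R^m_+$ and $B_\mu\subseteq\mathbb R^p$, and numbers $\tau\in(0,1)$, $\sigma>1$, $\alpha_1>0$. Pick $(\bar\lambda^1,\bar\mu^1)\in B_\lambda\times B_\mu$ and let $k:=1$.

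(S₁) **Subproblem:** Choose $\epsilon_k\ge0$. Apply a local method to $\mathcal L_{\alpha_k}(\cdot,\bar\lambda^k,\bar\mu^k)$ to find $U^k$ such that, with $\lambda^k,\mu^k$ as in (S₂),

$$\|\nabla\mathcal L(U^k,\lambda^k,\mu^k)\|\le\epsilon_k, \tag{3.1}$$

$$\nabla^2\mathcal L(U^k,\lambda^k,\mu^k)[\Delta,\Delta]+\alpha_k\|J(U^k)\Delta\|^2\ge-\epsilon_k\|\Delta\|^2\quad\text{for all }\Delta. \tag{3.2}$$

(S₂) **Multiplier estimates:** With $X^k:=U^k(U^k)^T$, let

$$\lambda^k:=\big(\bar\lambda^k+\alpha_kG(U^k)\big)_+,\qquad\mu^k:=\bar\mu^k+\alpha_kh(X^k).$$

(S₃) **Penalty parameter:** Let

$$V_k:=\max\big\{\|\min\{-G(U^k),\bar\lambda^k/\alpha_k\}\|,\ \|h(X^k)\|\big\}.$$

Keep $\alpha_{k+1}:=\alpha_k$ if $k=1$ or $V_k\le\tau V_{k-1}$. Otherwise take $\alpha_{k+1}:=\sigma\alpha_k$.

(S₄) **Safeguard:** Pick $(\bar\lambda^{k+1},\bar\mu^{k+1})\in B_\lambda\times B_\mu$, increase $k$ by one and return to (S₁).

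This is the method of [5, 17] with a second-order stopping test as in [1]. It uses no special structure of (2.5). The gradient in (3.1) equals the gradient of the subproblem. Condition (3.2) is weaker than the usual test, in which $J$ contains only the nearly active constraints.

Step (S₁) can always be satisfied. By (2.3), the subproblem has a minimizer. Let $U^k$ be any local minimizer. Since $(a+b)_+^2\le a_+^2+2a_+b+b^2$, the subproblem objective is majorized, with equality at $U^k$, by a constant plus

$$\mathcal L(U,\lambda^k,\mu^k)+\frac{\alpha_k}2\Big(\|G(U)-G(U^k)\|^2+\|h(UU^T)-h(X^k)\|^2\Big).$$

Hence $U^k$ also minimizes this $C^2$ function locally, which gives (3.1) and (3.2) with $\epsilon_k=0$.

Our analysis requires $\alpha_k^3\epsilon_k\to0$. Because $\alpha_k\le\alpha_1\sigma^{k-1}$, this can be arranged in advance by taking $\epsilon_k=o(\sigma^{-3k})$.

## 4 Convergence Analysis

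We begin with an auxiliary result that contains the geometry of (2.5). Its idea is simplest at an exact stationary point. There, $Su_i=-ty_iu_i$, so each nonzero column is an eigenvector of $S$ whose eigenvalue is prescribed by its weight. If none of the last $q$ columns vanishes, moving the directions of heavily weighted columns into lightly weighted ones gives more than $d$ independent directions of negative curvature. The side constraints cannot block them all. Hence a column vanishes, and this bounds $S$ from below.

The proposition is stated for sequences because the multipliers of Algorithm 3.1 may be unbounded.

**Proposition 4.1.** *Let $U^k\to U$, let $S^k\in\mathbb S^n$, and write $t_k:=T(U^k)/K$ and $Q_k:=Q_{U^k,S^k}$. Suppose that there are $\delta_k\ge0$ and $M_k\ge1$ with $\delta_kM_k^{3/2}\to0$ such that*

(a) *$\|S^kU^k+t_kU^kY\|\le\delta_k$;*

(b) *for each $k$, the inequality $Q_k(\Delta)\ge-\delta_k\|\Delta\|^2$ holds on a subspace of codimension at most $d$;*

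(c) *$\liminf Q_k(\Delta^k)\ge0$ for every bounded sequence $\{\Delta^k\}$ whose associated $H^k,\theta_k$ satisfy $M_k(\|H^k\|^2+\theta_k^2)\to0$.*

*Let $Z^k\to Z$, where $Z^k\succeq0$ and $\operatorname{rank}Z^k\le r$. Then, with $X^k:=U^k(U^k)^T$,*

$$\limsup_{k\to\infty}\ \langle S^k,X^k-Z^k\rangle\le t\big(2\sqrt{2r}\,\|X-Z\|-T(U)\big). \tag{4.1}$$

*In particular,*

$$\limsup_{k\to\infty}\ \langle S^k,X^k-Z^k\rangle+\frac{T(U)^2}{2K}\le\frac{4r}K\|X-Z\|^2. \tag{4.2}$$

*Proof.* **Step 1: $M_k\min_{j>r}\xi_j^k\to0$.** Suppose instead that, along a subsequence, $\xi_j^k\ge c/M_k$ for all $j>r$. We work on this subsequence and drop the index $k$ within this step. Then $t\ge c/(KM)$, and so $\delta=o(t)$.

For $j>r$, put $v_j:=u_j/\|u_j\|$ and $b_j:=Sv_j+ty_jv_j$. By (a),

$$\|b_j\|\le\delta\sqrt{M/c}=o(t).$$

The symmetry of $S$ gives $t(y_i-y_j)\langle v_i,v_j\rangle=\langle b_i,v_j\rangle-\langle v_i,b_j\rangle$. The weights are distinct, so

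$$\langle v_i,v_j\rangle\to0\qquad(r<i<j\le N). \tag{4.3}$$

Let $E$ be the set of pairs $(i,j)$ with $r<i<j\le N$ and

$$t(y_j-y_i)\ge\xi_i+\frac tq,\qquad\text{that is,}\qquad j-i\ge\frac{q\xi_i}{t}+1 .$$

For fixed $i$, at most $q\xi_i/t+1$ indices $j>i$ violate this condition. Since $\sum_{i>r}\xi_i\le Kt$, we obtain from (2.4) that

$$|E|\ge\frac{q(q-1)}2-qK-q=\frac{q(q-3-2K)}2>d .$$

Consequently, there are coefficients with $\sum_Ea_{ij}^2=1$ such that

$$\Delta:=\sum_{(i,j)\in E}a_{ij}\,v_je_i^T$$

belongs to the subspace in (b). For this direction,

$$S\Delta+t\Delta Y=\sum_Ea_{ij}\big(t(y_i-y_j)v_j+b_j\big)e_i^T,$$

$$H=\sum_Ea_{ij}\sqrt{\xi_i}\,(v_iv_j^T+v_jv_i^T),\qquad\theta=2\sum_Ea_{ij}y_i\sqrt{\xi_i}\,\langle v_i,v_j\rangle .$$

Using (4.3) and $\xi_i\le Kt$, we find

$$Q(\Delta)=-2\sum_Ea_{ij}^2\big(t(y_j-y_i)-\xi_i\big)+o(t)\le-\frac{2t}q+o(t).$$

Since $\delta\|\Delta\|^2=o(t)$, this contradicts (b).

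**Step 2: A lower bound for $S^k$.** Let $j_k>r$ attain the minimum in Step 1, and let $v^k$ be a unit eigenvector for the smallest eigenvalue of $S^k$. For $\Delta^k:=v^ke_{j_k}^T$, we have $\|H^k\|^2+\theta_k^2\le20\,\xi^k_{j_k}$. Thus (c) applies. Moreover,

$$Q_k(\Delta^k)=2\big(\lambda_{\min}(S^k)+t_ky_{j_k}\big)+o(1).$$

As $y_{j_k}\le2$, there are numbers $\eta_k\ge0$ with $\eta_k\to0$ and

$$S^k\succeq-(2t+\eta_k)I. \tag{4.4}$$

Taking the inner product of the matrix in (a) with $U^k$ also gives

$$\langle S^k,X^k\rangle\to-t\,T(U). \tag{4.5}$$

If $t=0$, then (4.1) follows from (4.4) and (4.5). From now on, let $t>0$.

**Step 3: The first $r$ columns span a leading eigenspace of $X$.** A fixed orthogonal transformation of the first $r$ columns of all $U^k$ preserves the hypotheses and the claim. We may therefore assume that the limit columns $u_1,\dots,u_r$ are mutually orthogonal.

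If $y_i\ne y_j$, then (a) and the symmetry of $S^k$ give

$$t_k(y_i-y_j)\langle u_i^k,u_j^k\rangle=O(\delta_k).$$

Hence $\langle u_i^k,u_j^k\rangle=O(\delta_k)$, and all columns of $U$ are mutually orthogonal.

For $i\le r<j$, take $\Delta^k:=u_j^ke_i^T-u_i^ke_j^T$. Then $H^k=0$ and $\theta_k=-2y_j\langle u_i^k,u_j^k\rangle=O(\delta_k)$, so (c) applies. By (a),

$$Q_k(\Delta^k)=2\langle S^ku_j^k,u_j^k\rangle+2\langle S^ku_i^k,u_i^k\rangle+2t_ky_j\xi_i^k+o(1)\to2ty_j(\xi_i-\xi_j).$$

Thus $\xi_i\ge\xi_j$ whenever $i\le r<j$. Since $t>0$, some $\xi_j$ with $j>r$ is positive. Therefore $u_1,\dots,u_r$ are nonzero, and they are eigenvectors for the $r$ largest eigenvalues of $X$.

**Step 4: Comparison with $Z$.** Let $P_k$ and $P$ be the orthogonal projectors onto the spans of the first $r$ columns of $U^k$ and $U$. By Step 3, $P_k\to P$. Since $S^ku_i^k\to0$ for $i\le r$, we also have $S^kP_k\to0$. Together with (4.4), this yields

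$$-\langle S^k,Z^k\rangle=-\langle S^k,(I-P_k)Z^k(I-P_k)\rangle+o(1)\le2t\,\langle I-P,Z\rangle+o(1).$$

Let $P_Z$ be an orthogonal projector of rank $r$ whose range contains that of $Z$. By Step 3 and Ky Fan's maximum principle, $\langle P_Z,X\rangle\le\langle P,X\rangle$. Hence

$$\langle I-P,Z\rangle=\langle P_Z-P,Z\rangle\le\langle P_Z-P,Z-X\rangle\le\sqrt{2r}\,\|X-Z\| .$$

Combining these estimates with (4.5) proves (4.1). Inequality (4.2) follows from $ab-b^2/2\le a^2/2$ with $a=2\sqrt{2r}\,\|X-Z\|$ and $b=T(U)$. ∎

Our first main result does not depend on the solver.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $U$ be a second-order KKT point of (2.5). Then $X=UU^T$ satisfies the side constraints, has rank at most $N$, and*

$$f(X)+\gamma L_0\|X-Z\|^2\le f(Z)\qquad\text{for every feasible point }Z\text{ of (2.1)}. \tag{4.6}$$

*Proof.* Only (4.6) needs proof. Take the multipliers from Definition 2.2 and define $S,\Lambda$ as in Lemma 2.3. We apply Proposition 4.1 to constant sequences, with $\delta_k=0$ and $M_k=1$.

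Conditions (a) and (b) follow from (2.6). Any limit point $\Delta$ of a sequence as in (c) has $H=0$ and $\theta=0$. By (2.7), it satisfies $J(U)\Delta=0$, and hence $Q_{U,S}(\Delta)\ge0$. This proves (c).

Now (2.8) and (4.2) give

$$\mathcal L(U,\lambda,\mu)-f(Z)\le-\gamma\Lambda\|X-Z\|^2 .$$

The claim follows from $\mathcal L(U,\lambda,\mu)=G_0(U)\ge f(X)$ and $\Lambda\ge L_0$. ∎

**Remark 4.3.** The statement made about (1.1) needs only part of this argument. There, $d=0$, $L_0=L$, $K=q$ and $y_j=1$ for all $j>r$. The lower bound on $N$ in Assumption 2.1 is replaced by $q\ge4\kappa r$.

At a second-order stationary point, rotate the columns within each of the two blocks to make them orthogonal. A unit eigenvector $v$ of $S$ with eigenvalue $\omega<-t$ is orthogonal to all columns. Choose $j>r$ with $\xi_j\le T(U)/q=t$. Then

$$0\le Q_{U,S}(ve_j^T)=2(\omega+t+\xi_j),$$

so $S\succeq-2tI$. This is (4.4), and the rest of the proof of (4.1) applies unchanged. Thus $\langle S,X-Z\rangle\le(2r/q)\|X-Z\|^2$, and (2.8) gives

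$$f(X)-f(Z)\le L\Big(\frac{2r}q-\frac1{2\kappa}\Big)\|X-Z\|^2\le0 .$$

We now turn to Algorithm 3.1. Its limit points need not be KKT points, so Theorem 4.2 cannot be applied directly.

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $\{U^k\}$ be generated by Algorithm 3.1 with $\alpha_k^3\epsilon_k\to0$. Then $\{U^k\}$ is bounded. Every limit point $X$ of $\{X^k\}$ is positive semidefinite, has rank at most $N$, and satisfies both the side constraints and (4.6).*

*Proof.* Write $\nu^k:=(\lambda^k,\mu^k)$, $\bar\nu^k:=(\bar\lambda^k,\bar\mu^k)$ and $\ell_k:=\mathcal L(U^k,\lambda^k,\mu^k)$. Define $F_k,\Lambda_k,S^k$ as in Lemma 2.3. By (S₂),

$$\ell_k=G_0(U^k)+\frac{\langle\nu^k,\nu^k-\bar\nu^k\rangle}{\alpha_k}\ge f(X^k)+\frac{\|\nu^k\|^2-\|\bar\nu^k\|^2}{2\alpha_k}. \tag{4.7}$$

**A preliminary bound.** The function $F_k$ is convex on $[0,X^k]$, so $F_k(X^k)\le F_k(0)+\langle\nabla F_k(X^k),X^k\rangle$. Together with (2.6) and (3.1), this gives

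$$\ell_k\le F_k(0)+\tfrac12\langle\nabla\mathcal L(U^k,\lambda^k,\mu^k),U^k\rangle\le C(1+\|\nu^k\|)+\tfrac12\epsilon_k\|U^k\| .$$

Combine this with (4.7) and $C\|\nu^k\|\le\|\nu^k\|^2/(2\alpha_k)+C^2\alpha_k/2$. Since $\{\bar\nu^k\}$ is bounded and $\alpha_k\ge\alpha_1$, we obtain $f(X^k)\le C\alpha_k+\frac12\epsilon_k\|U^k\|$. By (2.3),

$$R_k:=\max\{1,\|U^k\|\}\quad\text{satisfies}\quad R_k^4\le C\alpha_k. \tag{4.8}$$

**The main estimate.** Fix a feasible point $Z$ of (2.1). Consider any subsequence on which $\|X^k-Z\|$ is bounded away from zero, and put

$$\tilde U^k:=U^k/R_k,\qquad\tilde S^k:=S^k/R_k^2,\qquad Z^k:=Z/R_k^2 .$$

After passing to a further subsequence, $\tilde U^k$ and $Z^k$ converge. The limit of $\|X^k-Z\|/R_k^2$ is positive. This is clear if $R_k$ is bounded, and otherwise it follows from $\|X^k\|\ge\|U^k\|^2/\sqrt N$.

For fixed $\Delta$, the scaling divides $H$ and $\theta$ by $R_k$, and it divides $t$ and $Q$ by $R_k^2$. We mark the scaled quantities with a tilde. Since $\Lambda_k\ge L_0$ and $R_k\ge1$, conditions (3.1), (3.2) and formula (2.6) give (a) and (b) of Proposition 4.1 with $\delta_k:=\epsilon_k/L_0$. The subspace in (b) is $\ker J(U^k)$. Using also (2.7) and (4.8), we get, for all $\Delta$,

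$$Q_{\tilde U^k,\tilde S^k}(\Delta)\ge-\delta_k\|\Delta\|^2-C\alpha_k^2\big(\|\tilde H\|^2+\tilde\theta^2\big).$$

Hence (c) holds with $M_k:=(\alpha_k/\alpha_1)^2$. By hypothesis, $\delta_kM_k^{3/2}\to0$.

Divide (2.8) by $R_k^4$ and apply (4.2). This yields

$$\limsup_{k\to\infty}\frac{\ell_k-f(Z)}{\Lambda_k\|X^k-Z\|^2}\le-\gamma .$$

In view of (4.7) and $\Lambda_k\ge L_0$, we conclude that, along the subsequence,

$$f(X^k)+\frac{\|\nu^k\|^2-\|\bar\nu^k\|^2}{2\alpha_k}+\big(\gamma L_0-o(1)\big)\|X^k-Z\|^2\le f(Z). \tag{4.9}$$

**Boundedness.** Suppose that $\|U^k\|\to\infty$ on a subsequence. Then (4.9) bounds $f(X^k)$ from above on a further subsequence, which contradicts (2.3).

**Limit points.** Let $X^k\to X$ on a subsequence. If $X=Z$, then $X$ satisfies the side constraints and (4.6) holds for this $Z$. Otherwise, we may assume (4.9).

*Case 1: $\{\alpha_k\}$ is bounded.* Then $V_k\to0$ by (S₃). Since $g(X^k)\le G(U^k)$, the matrix $X$ satisfies the side constraints. Moreover,

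$$\nu^k-\bar\nu^k=\alpha_k\big(-\min\{-G(U^k),\bar\lambda^k/\alpha_k\},\ h(X^k)\big)\to0 .$$

Thus the second term in (4.9) tends to zero, and (4.6) follows.

*Case 2: $\alpha_k\to\infty$.* Now (4.9) gives $\|\nu^k\|^2=O(\alpha_k)$. Therefore

$$g(X^k)\le G(U^k)\le\frac{\lambda^k-\bar\lambda^k}{\alpha_k}\to0,\qquad h(X^k)=\frac{\mu^k-\bar\mu^k}{\alpha_k}\to0 .$$

So $X$ satisfies the side constraints. Since $\|\bar\nu^k\|^2/\alpha_k\to0$, inequality (4.6) again follows from (4.9).

As $Z$ was arbitrary, the proof is complete. ∎

When additional rank brings no improvement, the original problem is solved exactly.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, suppose that a solution $Z$ of (2.1) remains optimal when the rank bound is raised to $N$. Then $X^k\to Z$, and $UU^T=Z$ at every second-order KKT point of (2.5).*

*Proof.* Every matrix $X$ described by Theorem 4.2 or 4.4 satisfies $f(X)\ge f(Z)$. Hence (4.6) forces $X=Z$. The bounded sequence $\{X^k\}$ thus has only one limit point. ∎

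## 5 Lower Bounds and Extensions

### 5.1 The Width Has Optimal Order

Both $\kappa r$ and $\sqrt d$ are needed, whichever smooth penalty is used. Consider

$$\min_{U\in\mathbb R^{n\times N}}f(UU^T)+\rho(U)\quad\text{s.t.}\quad h(UU^T)=0, \tag{5.1}$$

where $\rho$ is any $C^2$ function that is bounded below. It may depend on $n,N,r,\kappa$, but is fixed before $f$ is chosen. Call a second-order KKT point of (5.1) *spurious* if $f(UU^T)$ exceeds the optimal value of (2.1). Part (a) below adapts the lower-bound arguments of [13, 20].

**Theorem 5.1.**

(a) *If $\kappa\ge32$, $N<\kappa r/2$ and $n\ge N+r$, then there is a quadratic $f$ with Hessian eigenvalues in $[1,\kappa]$ for which (5.1), without constraints, has a spurious point.*

(b) *If $n=N+1$ and $p\ge N(N+3)/2$, then there are $p$ affine equations and a quadratic $f$ with identity Hessian for which (5.1) has a spurious point.*

*Proof.* (a) Let $f_1(W):=\frac\kappa4\|W-I\|^2$. Let $U$ minimize $f_1(UU^T)+\rho(U)$, and put $X:=UU^T$. If $f_1(X)>f_1(0)$, take $f=f_1$. Otherwise, $\|X\|^2\le2\operatorname{tr}X\le2\sqrt N\|X\|$, so

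$$\|X\|^2\le4N<2\kappa r\le\kappa^2r/16 .$$

Choose an orthogonal projector $P$ of rank $r$ with $PU=0$. Put $Z:=\frac\kappa4P$ and $D:=Z-X$. Then $\|X\|\le\|Z\|$ and $\|D\|^2=\|X\|^2+\|Z\|^2$. Define

$$f(W):=\langle\nabla f_1(X),W-X\rangle+\frac\kappa2\|W-X\|^2-\frac{\kappa-1}2\,\frac{\langle D,W-X\rangle^2}{\|D\|^2}.$$

The Hessian of $f$ has eigenvalues $1$ and $\kappa$, and $\nabla f(X)=\nabla f_1(X)$.

For $H=U\Delta^T+\Delta U^T$, we have $\langle Z,H\rangle=0$ and hence $\langle D,H\rangle^2\le\frac12\|D\|^2\|H\|^2$. Therefore

$$\nabla^2f[H,H]\ge\frac\kappa2\|H\|^2=\nabla^2f_1[H,H].$$

So $U$ is second-order stationary for $f$ as well. Since $\operatorname{tr}X-\|X\|^2\le N/4$,

$$f(Z)-f(X)=\frac\kappa2\Big(\operatorname{tr}X-\|X\|^2-\frac{\kappa r}4\Big)+\frac{\|D\|^2}2\le\frac\kappa8\Big(N-\frac{\kappa r}2\Big)<0 .$$

(b) Let $Z:=e_ne_n^T$, $X:=I-Z$ and $f(W):=\frac12\|W-Z\|^2$. Describe the line through $X$ and $Z$ by $N(N+3)/2$ independent affine equations. The only positive semidefinite matrices of rank at most $N$ on this line are $X$ and $Z$. Hence a minimizer $U$ of $\rho$ on the compact set $\{U:UU^T=X\}$ is a local minimizer of (5.1).

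The range of $\Delta\mapsto U\Delta^T+\Delta U^T$ is $\{H:H_{nn}=0\}$, which is complementary to the direction $Z-X$. Thus the linear independence CQ holds, and $U$ is a second-order KKT point. It is spurious because $f(X)>f(Z)$. For larger $p$, repeat an equation and give the copies zero multipliers. ∎

A guarantee for all instances therefore needs $N\ge\kappa r/2$ when $\kappa\ge32$, and $N>\sqrt{2d}-3/2$. In particular, the coefficient $\sqrt2$ of $\sqrt d$ in our width cannot be reduced.

### 5.2 Rectangular Matrices

Consider (2.1) for $W\in\mathbb R^{n_1\times n_2}$, without the semidefiniteness constraint. We use the standard symmetric embedding with a balancing term, see [12]. For $X\in\mathbb S^{n_1+n_2}$ with off-diagonal block $X_{12}$, let

$$\tilde g_j(X):=g_j(X_{12})+\frac{L_j}{8\kappa}\big(\|X\|^2-4\|X_{12}\|^2\big),\qquad\tilde h(X):=h(X_{12}).$$

**Corollary 5.2.** *Suppose that the rectangular problem is feasible, that $N>(32\kappa-15)r+\sqrt{2d}+3$, and that (2.2) holds with $L_0>0$ for all points and directions of rank at most $2N$. Then the embedded problem satisfies Assumption 2.1 with condition number $2\kappa-1$. For every matrix $X$ obtained from it by Theorem 4.2 or 4.4, the block $X_{12}$ satisfies the side constraints, has rank at most $N$, and has objective value at most the rank-$r$ optimum.*

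*Proof.* Since $\|H_{12}\|^2\le\frac12\|H\|^2$, the restricted curvature of $\tilde g_j$ lies between $L_j/(4\kappa)$ and $(2\kappa-1)L_j/(4\kappa)$.

If $U$ has row blocks $A$ and $B$, then $X_{12}=AB^T$ and

$$\|X\|^2-4\|X_{12}\|^2=\|A^TA-B^TB\|^2 .$$

Thus $g_j(X_{12})\le\tilde g_j(X)$ for $X\succeq0$. By the singular value decomposition, every $W$ of rank at most $r$ has an embedding of rank at most $r$ for which equality holds. The claims follow. ∎

### 5.3 Cardinality Constraints

Finally, we return to a class of problems from [17]:

$$\min_{x\in\mathbb R^n}\varphi(x)\quad\text{s.t.}\quad x\in\mathcal P,\quad x\ge0,\quad\|x\|_0\le s. \tag{5.2}$$

Here $s\ge1$, the set $\mathcal P$ is given by $d$ affine equations and inequalities, and $\|x\|_0$ counts the nonzero entries. We apply (2.5) with $r=s$, the side constraints $\operatorname{diag}X\in\mathcal P$, and

$$f(X):=\varphi(\operatorname{diag}X)+L\big(\|X\|^2-\|\operatorname{diag}X\|^2\big).$$

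**Corollary 5.3.** *Suppose that (5.2) is feasible, that $\varphi\in C^2$ satisfies $(L/\kappa)I\preceq\nabla^2\varphi\preceq LI$ with $L>0$, and that $N>(32\kappa+1)s+\sqrt{2d}+3$. Then Assumption 2.1 holds with $L_0=2L$, $L_j=0$ for $j\ge1$, and condition number $2\kappa$. For every matrix $X$ obtained from Theorem 4.2 or 4.4, the vector $x:=\operatorname{diag}X$ satisfies $x\in\mathcal P$, $x\ge0$ and $\|x\|_0\le N+d$. Moreover, $\varphi(x)$ is at most the optimal value of (5.2).*

*Proof.* The curvature of $f$ lies between $L/\kappa$ and $2L$. For every feasible point $z$ of (5.2), inequality (4.6) gives

$$\varphi(x)\le f(X)\le f(\operatorname{Diag}z)=\varphi(z).$$

It remains to bound $\|x\|_0$. Take iterates with $X^k\to X$, or a constant sequence in the case of Theorem 4.2. Write $\mathcal L_k$ for the corresponding Lagrangians.

Form a graph on the support of $x$ by joining $i\ne j$ whenever $X_{ij}\ne0$. Each component gives a nonzero diagonal block of $X$, so there are at most $N$ components. Suppose that $\|x\|_0>N+d$. Then a spanning forest $E$ has more than $d$ edges.

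For a skew-symmetric $\Omega$ supported on $E$ with $\|\Omega\|=1$, let

$$U(a):=e^{a\Omega}U^k,\qquad x(a):=\operatorname{diag}\big(U(a)U(a)^T\big).$$

Both $T(U(a))$ and $\|U(a)U(a)^T\|$ are constant in $a$. Hence $\mathcal L_k(U(a))=\psi_k(x(a))$, where $\psi_k$ is $\varphi-L\|\cdot\|^2$ plus an affine function. In particular, $\nabla^2\psi_k\preceq-LI$. Furthermore,

$$x'(0)=2\sum_{\{i,j\}\in E,\ i<j}\Omega_{ij}X^k_{ij}(e_i-e_j).$$

Since $E$ is a forest, $\|x'(0)\|\ge c$ for large $k$, uniformly in $\Omega$.

Take $\Omega$ supported on a single edge and use $\nabla\mathcal L_k(U^k)\to0$. This shows that the entries of $\nabla\psi_k(x(0))$ within each component differ by $o(1)$. For general $\Omega$, the vector $x''(0)$ is bounded, vanishes off the support of $x$, and sums to zero on each component. Consequently, $\langle\nabla\psi_k(x(0)),x''(0)\rangle\to0$. Differentiating $\mathcal L_k(U(a))$ twice now gives

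$$\nabla^2\mathcal L_k(U^k)[\Omega U^k,\Omega U^k]\le-Lc^2+o(1),$$

uniformly in $\Omega$. Because $|E|>d$, we can choose $\Omega$ with $J(U^k)(\Omega U^k)=0$. This contradicts (3.2), or Definition 2.2 in the case of a KKT point. ∎

## 6 Final Remarks

The theory in [17] assumes a feasible limit point and a CQ, and concludes stationarity. For problem (2.1) under Assumption 2.1, the reformulation (2.5) lets a standard second-order ALM with tolerances $o(\alpha_k^{-3})$ do more. Limit points exist, satisfy the side constraints, and match the global optimum of rank $r$. The required width has the best possible order among the penalized factorizations (5.1).

The guarantee relaxes the rank from $r$ to $N$, except in the situation of Corollary 4.5. The constant $16$ has not been optimized, and for small $\kappa$ the quadratic thresholds of [13, 24] are smaller. The reformulation requires upper curvature bounds $L_j$, and nonlinear equations are not covered. We have not proved an iteration bound or tested the method numerically. The best constant in front of $\kappa r$ and the weakest sufficient subproblem tolerance remain open.

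## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt. Second-order negative-curvature methods for box-constrained and general constrained optimization. *Comput. Optim. Appl.*, 45:209–236, 2010.

[2] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. In *ICML*, 2022. ArXiv:2204.08274.

[3] X. Bao, J. Lucas, S. Sachdeva, and R. Grosse. Regularized linear autoencoders recover the principal components, eventually. In *NeurIPS*, 2020.

[4] A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202, 1995.

[5] E. G. Birgin and J. M. Martínez. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, Philadelphia, 2014.

[6] E. G. Birgin and J. M. Martínez. Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. ArXiv:2611.08404, 2026.

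[7] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73:581–608, 2020.

[8] R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.*, 146:79–91, 1991.

[9] O. P. Burdakov, C. Kanzow, and A. Schwartz. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. *SIAM J. Optim.*, 26:397–425, 2016.

[10] S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95:329–357, 2003.

[11] W. de Vazelhes, X.-T. Yuan, and B. Gu. Optimization over sparse support-preserving sets: two-step projection with global optimality guarantees. In *ICML*, 2025. ArXiv:2506.08558.

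[12] R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. In *ICML*, 2017.

[13] W. Ha, H. Liu, and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 30:2927–2955, 2020.

[14] J. P. Iglesias, C. Olsson, and M. Valtonen Örnhag. Accurate optimization of weighted nuclear norm for non-rigid structure from motion. In *ECCV*, 2020.

[15] X. Jia, C. Kanzow, P. Mehlitz, and G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. *Math. Program.*, 199:1365–1415, 2023.

[16] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 20:2327–2351, 2010.

[17] C. Kanzow, A. B. Raharja, and A. Schwartz. An augmented Lagrangian method for cardinality-constrained optimization problems. *J. Optim. Theory Appl.*, 189:793–813, 2021.

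[18] C. Kanzow, A. B. Raharja, and A. Schwartz. Sequential optimality conditions for cardinality-constrained optimization problems with applications. *Comput. Optim. Appl.*, 80:185–211, 2021.

[19] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. ArXiv:2608.02588, 2026.

[20] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference*, 9:899–933, 2020.

[21] A. D. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. ArXiv:2404.12828, 2024.

[22] J. C. A. Medeiros, A. A. Ribeiro, M. Sachine, and L. D. Secchin. A practical second-order optimality condition for cardinality-constrained problems with application to an augmented Lagrangian method. Optimization Online, 2022, revised 2025.

[23] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

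[24] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. ArXiv:2207.01789, 2022.

[25] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. ArXiv:2104.10790, 2021.
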